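# A short proof of the error bound for $\ell_1$-penalized corrected quantile regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J05, 62J07

*Keywords:* $\ell_1$-consistency, Measurement error, Non-convex loss

**Abstract.** Kaul and Koul bounded the statistical error of a weighted $\ell_1$-penalized corrected quantile estimator in sparse linear models whose covariates carry Laplace measurement errors. We give an elementary, self-contained proof of their theorem. It rests on one first moment estimate and one comparison of the objective function at two points. It uses no truncation, no concentration inequality for suprema, no peeling and no preliminary localization of the estimator. The rate conditions are weaker than the original ones and the bound is sharper. When the dimension grows at least as a power of the sample size, both remainder terms of the original bound can be deleted.

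## 1. Introduction

Regression data often combine heavy tailed, heteroscedastic responses with covariates that are numerous and imprecisely recorded. Quantile regression is suited to such responses and an $\ell_1$ penalty copes with the dimension. Removing the bias due to measurement error, however, typically destroys the convexity of the loss.

For exactly observed covariates, penalized regression quantiles were analyzed by Belloni and Chernozhukov [2] and by Fan, Fan and Barut [5]. Loh and Wainwright [10] treated sparse mean regression with noisy covariates. Wang, Stefanski and Zhu [15] constructed a corrected quantile loss in fixed dimension. Kaul and Koul [6] (KK) penalized this loss, and their main result, Theorem 4.1 of [6], bounds the estimation and prediction errors of its minimizer in high dimensions.

The proof of KK is the only one known to us. It uses three uniform deviation bounds, obtained from contraction and concentration theorems quoted from Bühlmann and van de Geer [3]. The first of these is split into three terms and needs a truncation of the measurement errors, which is later removed. The error bound is derived, in two cases, for an auxiliary point near the true parameter, and the argument is then repeated for the estimator. General results for non-convex losses are given by van de Geer [14] and Elsener and van de Geer [4]. They assume a margin condition on the whole parameter set and a separate empirical process condition. In [14] the latter is verified by contraction or chaining, a deviation inequality and peeling.

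Two observations shorten the proof.

1. We subtract a small multiple of $\|\beta-\beta^0\|_1$ from the empirical process *before* taking its supremum. The expected supremum is then so small that Markov's inequality suffices. The non-convex correction needs no separate treatment, because it acts as one additional covariate.
2. We use a lower bound on the quantile risk that holds at every distance from $\beta^0$. The curvature lost far from $\beta^0$ is absorbed by the penalty, so a single inequality gives both consistency and the final bound.

The devices involved have precedents. Symmetrization with an offset is used by Liang, Rakhlin and Sridharan [9]. Closer to our setting, Madrid Padilla and Chatterjee [11] carry a total variation term through symmetrization and contraction in quantile trend filtering. Our contraction step, a form of the principle in [8], follows the argument of Meir and Zhang [13] and its vector version by Maurer [12]. The curvature bound is in the spirit of the minorants of Bach [1] and of [2]. Comparing the estimator with a point on the segment to $\beta^0$ is a finite difference form of the two point inequality, see [4]. Our contribution is their combination in this problem. Every step is proved below.

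Section 2 describes the model. Section 3 relates the corrected loss to the quantile risk. Section 4 states the error bound and compares it with that of KK. The two theorems are proved in the Appendix. The model selection result and the simulations of [6] are not revisited.

## 2. Model and estimator

The setting is that of KK. One observes $(y_i,w_i)$, where

$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad w_i=x_i+u_i,\qquad 1\le i\le n. \tag{2.1}$$

The vectors $x_i\in\mathbb R^p$ are non-random. The $\varepsilon_i$ are independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau\in(0,1)$. Let $S$ be the support of $\beta^0$ and $s=\mathrm{card}(S)\ge1$.

Given a kernel $K$ with distribution function $H$ and a window width $h=h_n>0$, put

$$\ell(v)=v\{\tau-1+H(v/h)\},\qquad \psi(v,\sigma)=\ell(v)-\frac{\sigma^2}{2}\,\ell''(v).$$

Let $\Sigma$ be the covariance matrix of $u_i$ and $\sigma_\beta=(\beta^T\Sigma\beta)^{1/2}$. The corrected loss of [15] is $\rho^\star_{Li}(\beta)=\psi(y_i-w_i^T\beta,\sigma_\beta)$. The estimator $\hat\beta$ is any minimizer of

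$$\frac1n\sum_{i=1}^n\rho^\star_{Li}(\beta)+J(\beta),\qquad J(\beta)=\lambda_n\sum_{j=1}^p d_j|\beta_j|, \tag{2.2}$$

over $\Theta=\{\beta:\|\beta\|_1\le b_0\sqrt s\}$. As in [6] (see the proof of Theorem 3.1 there), $\beta^0\in\Theta$. The weights are non-negative and satisfy

$$d_j\le c_{\max}\quad(j\in S),\qquad d_j\ge c_{\min}\quad(j\in S^c). \tag{2.3}$$

**Notation and convention.** Limits refer to $n\to\infty$. Constants, including $b_0$, $c_{\min}$ and $c_{\max}$, are positive, finite and free of $n$. We write $t_+=\max(t,0)$, and $\delta_S$ for the restriction of a vector $\delta$ to $S$. A *random sign* is uniform on $\{-1,1\}$. Set

$$c_m=c_{\min}+c_{\max},\qquad \kappa_n=\max\Big(1,\max_{i,j}|x_{ij}|\Big),\qquad \theta_n=\sqrt{\frac{\log 2p}{n}},\qquad r_n=\frac{s^{3/2}}{h^2}\,\theta_n .$$

The following assumptions, taken from [6], are in force throughout.

**(A1)** Each $F_i$ has a density $f_i$. For some constants $\underline f,\bar f,C_1,C_2$ and all $i$, we have $f_i\le\bar f$, $f_i(0)\ge\underline f$, and

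$$|F_i(y)-\tau-yf_i(0)|\le C_2y^2\qquad\text{for } |y|\le C_1 .$$

**(A2)** For some constant $c_x$ and all $j$, $\ n^{-1}\sum_i x_{ij}^2\le c_x$.

**(A3)** The $u_i$ are i.i.d., independent of the $\varepsilon_i$, with characteristic function $(1+t^T\Sigma t/2)^{-1}$. The matrix $\Sigma$ is known, and $\max_j\Sigma_{jj}\le\sigma_u^2$ for some constant $\sigma_u$.

**(A4)** $K$ is the standard normal density.

By (A4), with $z=v/h$,

$$\ell'(v)=\tau-1+H(z)+zK(z),\qquad \ell''(v)=\frac{(2-z^2)K(z)}{h},\qquad \ell'''(v)=\frac{(z^3-4z)K(z)}{h^2}. \tag{2.4}$$

## 3. Relationship between the corrected loss and the quantile risk

Define

$$\xi_i(\beta)=\rho^\star_{Li}(\beta)-\rho^\star_{Li}(\beta^0),\qquad M(\beta)=\frac1n\sum_{i=1}^n\xi_i(\beta),\qquad G(\delta)=\frac1n\sum_{i=1}^n\int_0^{x_i^T\delta}\{F_i(t)-\tau\}\,dt .$$

Since $\ell'$ and $\ell''$ are bounded, $\sup_\Theta|\xi_i|$ is integrable, even if $\varepsilon_i$ has no mean. The quantity $G(\delta)$ is the usual excess quantile risk of $\beta^0+\delta$, written in the integral form of Knight [7]. We first compare it with the mean of $M$.

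**Lemma 3.1.** *For every $\beta\in\Theta$,*

$$|EM(\beta)-G(\beta-\beta^0)|\le 2\bar f\sqrt{c_x}\;h\,\|\beta-\beta^0\|_1 .$$

**Proof.** By (A3), $u_i^T\beta$ has the law of $\omega=\sigma_\beta/\sqrt2$ times a variable with density $e^{-|t|}/2$. Fix $v$ and let $q(t)=\{\ell(v+\omega t)+\ell(v-\omega t)\}/2$. Then $q'(0)=0$ and

$$E\psi(v-u_i^T\beta,\sigma_\beta)=\int_0^\infty(q-q'')e^{-t}\,dt=\Big[-(q+q')e^{-t}\Big]_0^\infty=\ell(v).$$

This is the correction identity of [15]. With $a_i=x_i^T(\beta-\beta^0)$ it gives

$$E\{\xi_i(\beta)\mid\varepsilon_i\}=\ell(\varepsilon_i-a_i)-\ell(\varepsilon_i)=-\int_0^{a_i}\ell'(\varepsilon_i-t)\,dt .$$

By (2.4), $-\ell'(v)$ differs from $I(v\le0)-\tau$ by at most $H(-|z|)+|z|K(z)$. The integral of this bound over $v$ is $2h\int|z|K(z)\,dz\le2h$. Hence $-E\ell'(\varepsilon_i-t)$ is within $2\bar fh$ of $F_i(t)-\tau$. Finally, (A2) gives $n^{-1}\sum_i|a_i|\le\sqrt{c_x}\,\|\beta-\beta^0\|_1$. □

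The next theorem is the only bound on random fluctuations that we need.

**Theorem 3.1.** *Suppose $h\to0$, $r_n\to0$ and $\mu_n/r_n\to\infty$. Then, for every fixed $k\ge0$, the non-negative random variable*

$$\Delta_n=\sup_{\beta\in\Theta}\Big\{|M(\beta)-EM(\beta)|-\mu_n\|\beta-\beta^0\|_1\Big\}$$

*satisfies $E\Delta_n=o(r_np^{-k})$.*

## 4. Main result and consequences

Let $X$ be the matrix with rows $x_i^T$, let $\Gamma=\mathrm{diag}\{f_1(0),\dots,f_n(0)\}$, and write

$$Q(\delta)=n^{-1}\|\Gamma^{1/2}X\delta\|_2^2=\frac1n\sum_{i=1}^nf_i(0)(x_i^T\delta)^2 .$$

The following curvature bound places no restriction on the size of $\delta$.

**Lemma 4.1.** *Let $B=\max(1/C_1,\,C_2/\underline f)$. For all $\delta\in\mathbb R^p$ and $0\le b\le1$,*

$$G(\delta)-G(b\delta)\ge\frac{(1-b^2)\,Q(\delta)}{2(1+4B\kappa_n\|\delta\|_1)} .$$

**Proof.** For real $t$, the point $y=t/(1+2B|t|)$ lies between $0$ and $t$, and $|y|\le C_1$. By the monotonicity of $F_i$ and (A1),

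$$|F_i(t)-\tau|\ge|F_i(y)-\tau|\ge f_i(0)|y|(1-B|y|)=f_i(0)|t|\frac{1+B|t|}{(1+2B|t|)^2}\ge\frac{f_i(0)|t|}{1+4B|t|}.$$

Also $t\{F_i(t)-\tau\}\ge0$. Integrate from $b\,x_i^T\delta$ to $x_i^T\delta$, where $|t|\le\kappa_n\|\delta\|_1$, and average over $i$. □

The condition on the design is that of KK.

**Definition 4.1.** Let $c_0=(2c_{\max}+c_{\min})/c_{\min}$. The *compatibility condition* holds if, for some $\phi=\phi_n>0$ and a constant $0<b<1$,

$$\|\delta_S\|_1^2\le\frac{bs}{\phi^2}\,Q(\delta)\qquad\text{whenever }\ \|\delta_{S^c}\|_1\le c_0\|\delta_S\|_1. \tag{4.1}$$

One set of rate conditions covers both bounded and unbounded designs:

$$\lambda_n\to0,\qquad h=o(\lambda_n),\qquad \kappa_nr_n=o(\lambda_n),\qquad \frac{\kappa_n\lambda_ns}{\phi^2}\to0. \tag{4.2}$$

**Theorem 4.1.** *In the setting of Section 2, assume (4.1) and (4.2), and fix $k\ge0$. With probability tending to 1, every minimizer $\hat\beta$ of (2.2) over $\Theta$ satisfies*

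$$3n^{-1}\|\Gamma^{1/2}X(\hat\beta-\beta^0)\|_2^2+2\lambda_nc_{\min}\|\hat\beta-\beta^0\|_1\le\frac{4\lambda_n^2c_m^2s}{\phi^2}+\frac{r_n}{p^k}. \tag{4.3}$$

**The theorem of KK.** Let $\gamma_{\max}$ be the largest eigenvalue of $\Sigma$. In our notation, each of the alternative rate assumptions (4.4) and (4.5) of [6] entails

$$\gamma_{\max}\to\infty,\quad\lambda_n\to0,\quad\kappa_nh=o(\lambda_n),\quad\kappa_n\gamma_{\max}r_n=o(\lambda_n),\quad\kappa_n\lambda_ns/\phi^2\to0 .$$

These imply (4.2). Theorem 4.1 of [6] asserts that, for a certain constant $c_a\in(0,1)$ and with probability $1-o(1)$,

$$3c_aQ(\hat\beta-\beta^0)+2\lambda_nc_{\min}\|\hat\beta-\beta^0\|_1\le\frac{4\lambda_n^2c_m^2s}{\phi^2}+O(\gamma_{\max}r_n)+O(h).$$

This follows from (4.3) with $k=0$, whatever the value of $c_a$. In particular, $\hat\beta$ is $\ell_1$-consistent. In high dimensions the remainder can be dropped altogether.

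**Corollary 4.1.** *If in addition $p\ge n^a$ for some constant $a>0$, then Theorem 4.1 holds without the term $r_n/p^k$.*

**Proof.** Fix $b'\in(b,1)$. Conditions (4.1) and (4.2) remain true with $(b,\phi^2)$ replaced by $(b',\phi^2b'/b)$, which multiplies the main term of (4.3) by $b/b'<1$. It therefore suffices to show that $r_np^{-k}=o(\lambda_n^2s/\phi^2)$ for $k=1/a$. A coordinate vector supported in $S$, inserted in (4.1), gives $s/\phi^2\ge1/(\bar fc_x)$. For large $n$ we have $\lambda_n\ge r_n\ge(2n)^{-1/2}$, so $r_np^{-k}\le\lambda_n/n=o(\lambda_n^2)$. □

## Appendix

**Proof of Theorem 4.1.** Take $\mu_n=\sqrt{r_n\lambda_n}$. By (4.2), Theorem 3.1 applies, and $\nu_n:=\mu_n+2\bar f\sqrt{c_x}\,h=o(\lambda_n)$. By Markov's inequality, the event

$$8\Delta_n\le b(1-b)\,r_np^{-k}$$

has probability tending to 1. We work on this event. Lemma 3.1 and the definition of $\Delta_n$ give

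$$|M(\beta)-G(\beta-\beta^0)|\le\nu_n\|\beta-\beta^0\|_1+\Delta_n,\qquad\beta\in\Theta. \tag{A.1}$$

Write

$$\delta=\hat\beta-\beta^0,\qquad N=\|\delta\|_1,\qquad Q=Q(\delta),\qquad D=1+4B\kappa_nN,\qquad A=\lambda_n^2c_m^2s/\phi^2 .$$

By (2.3) and the triangle inequality,

$$J(\beta^0)-J(\hat\beta)\le\lambda_n\big(c_m\|\delta_S\|_1-c_{\min}N\big)\le\sqrt{bAQ}-\tfrac12\lambda_nc_{\min}N. \tag{A.2}$$

The second inequality follows from (4.1) when $\|\delta_{S^c}\|_1\le c_0\|\delta_S\|_1$. Otherwise it holds because $N>(1+c_0)\|\delta_S\|_1=2c_m\|\delta_S\|_1/c_{\min}$.

Now compare $\hat\beta$ with $\beta^0+b\delta\in\Theta$. Use, in turn, Lemma 4.1 with (A.1), the minimality of $\hat\beta$, and the convexity of $J$:

$$\begin{aligned}\frac{(1-b^2)Q}{2D}-2\nu_nN-2\Delta_n&\le M(\hat\beta)-M(\beta^0+b\delta)\\&\le J(\beta^0+b\delta)-J(\hat\beta)\\&\le(1-b)\{J(\beta^0)-J(\hat\beta)\}.\end{aligned}$$

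Multiply by $4/(1-b)$, insert (A.2), and use $4\sqrt{bAQ}\le Q/D+4bAD$. This yields

$$\frac{1+2b}{D}\,Q+\Big(2\lambda_nc_{\min}-16bB\kappa_nA-\frac{8\nu_n}{1-b}\Big)N\le b\,(4A+r_np^{-k}). \tag{A.3}$$

By (4.2), $\kappa_nA$ and $\nu_n$ are $o(\lambda_n)$. So for large $n$ the coefficient of $N$ is at least $2b\lambda_nc_{\min}$, and therefore

$$\kappa_nN\le\frac{\kappa_n(4A+r_n)}{2\lambda_nc_{\min}} .$$

The right side is non-random and tends to 0, so $D\to1$. Since $1+2b>3b$, the coefficient of $Q$ in (A.3) is at least $3b$ for large $n$. Dividing (A.3) by $b$ gives (4.3). □

**Proof of Theorem 3.1.** Let $n$ be so large that $h\le1$ and $\sigma_u\theta_n\le1$. All suprema are over the compact set $\Theta$ and involve continuous functions, so they are measurable. Put $R(\beta)=\mu_n\|\beta-\beta^0\|_1$ and $\Delta^\pm=\sup\{\pm(M-EM)-R\}$. Taking $\beta=\beta^0$ shows that $\Delta^\pm\ge0$. Hence $0\le\Delta_n\le\Delta^++\Delta^-$.

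*Step 1: one additional covariate.* The map $\beta\mapsto\sigma_\beta$ is a seminorm, so $\sigma_\beta\le\sigma_u\|\beta\|_1$ by (A3). By (2.4), both partial derivatives of $\psi$ are bounded on $\mathbb R\times[0,\sigma_ub_0\sqrt s]$ by $L=Cs/h^2$, for some constant $C$.

Let $\eta_i$ and $w_{i0}$, $1\le i\le n$, be random signs, independent of each other and of the data. Set

$$\zeta_i(\beta)=w_i^T(\beta-\beta^0)+w_{i0}(\sigma_\beta-\sigma_{\beta^0}).$$

Let $E_0$ denote averaging over $w_{i0}$ alone. Since $|x|+|y|\le|x+y|+|x-y|$, for all $\beta,\beta'\in\Theta$,

$$|\xi_i(\beta)-\xi_i(\beta')|\le L\big\{|w_i^T(\beta-\beta')|+|\sigma_\beta-\sigma_{\beta'}|\big\}\le2L\,E_0|\zeta_i(\beta)-\zeta_i(\beta')|. \tag{A.4}$$

*Step 2: replacing $\xi_i$ by $\zeta_i$.* Let $(\tilde\xi_i)$ be an independent copy of $(\xi_i)$. Jensen's inequality and the symmetry of $\xi_i-\tilde\xi_i$ give

$$E\Delta^\pm\le E\sup\Big\{\frac1n\sum_i\eta_i(\xi_i-\tilde\xi_i)-R\Big\}\le E\sup\Big\{\frac2n\sum_i\eta_i\xi_i-R\Big\}.$$

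The last step holds because the middle process is the average of two processes, each distributed as the one on the right.

For bounded functions $U,V$ on $\Theta$ and a random sign $\eta$, writing out the two values of $\eta$ shows that

$$E\sup(U+\eta V)=\tfrac12\sup_{\beta,\beta'}\big\{U(\beta)+U(\beta')+|V(\beta)-V(\beta')|\big\}. \tag{A.5}$$

Fix $i$, condition on everything except $(\eta_i,w_{i0})$, and let $U$ collect $-R$ and the summands other than the $i$th. Apply (A.5), then (A.4), then $\sup E_0\le E_0\sup$, and then (A.5) again. The result is

$$E\sup\Big(U+\frac2n\eta_i\xi_i\Big)\le E\sup\Big(U+\frac{4L}n\eta_i\zeta_i\Big).$$

Making this replacement for $i=1,\dots,n$ in succession, we obtain

$$E\Delta^\pm\le E\sup\Big\{\frac{4L}n\sum_i\eta_i\zeta_i-R\Big\}. \tag{A.6}$$

*Step 3: a maximum of $p+1$ averages.* Let $T=\max_{0\le j\le p}|n^{-1}\sum_i\eta_iw_{ij}|$. Since $|\sigma_\beta-\sigma_{\beta^0}|\le\sigma_u\|\beta-\beta^0\|_1$,

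$$\frac1n\sum_i\eta_i\zeta_i(\beta)\le(1+\sigma_u)\,T\,\|\beta-\beta^0\|_1 .$$

Put $L_1=4(1+\sigma_u)L$ and $m_n=\mu_n/(L_1\theta_n)$. The quantity $\sqrt s\,L_1\theta_n$ is a constant multiple of $r_n$, so $m_n\to\infty$. As $\|\beta-\beta^0\|_1\le2b_0\sqrt s$ on $\Theta$, (A.6) gives

$$E\Delta_n\le4b_0\sqrt s\,L_1\,E(T-m_n\theta_n)_+ . \tag{A.7}$$

For $j\ge1$, the moment generating function of the Laplace law and $\sigma_u\theta_n\le1$ yield

$$Ee^{\pm\theta_n\eta_iw_{ij}}=\frac{\cosh(\theta_nx_{ij})}{1-\theta_n^2\Sigma_{jj}/2}\le\exp\{\theta_n^2(x_{ij}^2+\sigma_u^2)\}.$$

For $j=0$ the same expectation equals $\cosh\theta_n\le e^{\theta_n^2}$. By independence, (A2) and $n\theta_n^2=\log2p$,

$$Ee^{n\theta_nT}\le2(p+1)(2p)^{1+c_x+\sigma_u^2}\le(2p)^c,\qquad c=3+c_x+\sigma_u^2 .$$

Since $t_+\le e^t$,

$$E(T-m_n\theta_n)_+\le\frac{Ee^{n\theta_n(T-m_n\theta_n)}}{n\theta_n}\le\frac{\theta_n}{\log2p}\,(2p)^{c-m_n}.$$

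Substituting in (A.7) gives $E\Delta_n=O\big(r_n(2p)^{c-m_n}\big)$. This is $o(r_np^{-k})$, because $m_n\to\infty$ and $2p\ge2$. □

## References

[1] F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010) 384–414.

[2] A. Belloni, V. Chernozhukov, $\ell_1$-penalized quantile regression in high-dimensional sparse models, Ann. Statist. 39 (2011) 82–130.

[3] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, 2011.

[4] A. Elsener, S. van de Geer, Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators, 2018, arXiv:1802.09733.

[5] J. Fan, Y. Fan, E. Barut, Adaptive robust variable selection, Ann. Statist. 42 (2014) 324–351.

[6] A. Kaul, H.L. Koul, Weighted $\ell_1$-penalized corrected quantile regression for high dimensional measurement error models, J. Multivariate Anal. 140 (2015) 72–91.

[7] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, Ann. Statist. 26 (1998) 755–770.

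[8] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[9] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, in: Proceedings of the 28th Conference on Learning Theory, 2015.

[10] P. Loh, M.J. Wainwright, High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity, Ann. Statist. 40 (2012) 1637–1664.

[11] O.H. Madrid Padilla, S. Chatterjee, Risk bounds for quantile trend filtering, 2020, arXiv:2007.07472.

[12] A. Maurer, A vector-contraction inequality for Rademacher complexities, 2016, arXiv:1605.00251.

[13] R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003) 839–860.

[14] S. van de Geer, Generic chaining and the $\ell_1$-penalty, 2012, arXiv:1205.3703.

[15] H. Wang, L.A. Stefanski, Z. Zhu, Corrected-loss estimation for quantile regression with covariate measurement errors, Biometrika 99 (2012) 405–421.
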